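# The gain of differentially private PAC-Bayes priors over sample splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC-Bayes prior can be learned from the whole sample by a differentially private mechanism (Dziugaite and Roy, 2018), or learned freely from part of the sample, which is then excluded from the bound. We show that the first approach can be polynomially better than the second, and we determine the largest possible gain up to constant factors. If a private prior certifies risk $b$ from $m$ examples at confidence $1-\delta$, then a test set certifies risk $O(b+b^{1/4}\sqrt{\ln(1/\delta)/m})$. We construct a binary classification problem on which no split prior, cross-validation bound or sample compression bound does better. Ignoring logarithms, a Gaussian prior with a private mean certifies risk $1/m$ on this problem, while splitting certifies only $m^{-3/4}$, and only $m^{-1/2}$ for classifiers of risk $1/m$. Under approximate privacy, the exponent $3/4$ becomes $1/2$. In contrast, a prior mean drawn from a Gibbs distribution gains at most a factor $16/15$.

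## 1 Introduction

Numerically useful PAC-Bayes bounds usually rely on a prior learned from data. Since the classical theorem requires the prior to be independent of the sample, this learning has to be paid for.

The usual way to pay is to split the sample: some examples train the prior, and the bound is evaluated on the others (Ambroladze et al., 2007; Dziugaite et al., 2021; Pérez-Ortiz et al., 2021). Dziugaite and Roy proposed another way. Every example serves both purposes, but the prior is chosen privately. Notation for their result is reviewed in Section 3.

**Theorem 1.1** (Dziugaite and Roy, 2018, Thm. 4.2). *Suppose the loss lies in $[0,1]$, $m\ge8$, $S\sim\mathcal D^m$, and $\mathscr P$ is an $\epsilon$-differentially private mechanism that outputs a prior. Put*
$$\Gamma(Q,P)=\frac{\mathrm{KL}(Q\|P)+\ln(4\sqrt m/\delta)}{m}+\frac{\epsilon^2}{2}+\epsilon\sqrt{\frac{\ln(4/\delta)}{2m}}.$$
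*With probability at least $1-\delta$, every posterior $Q$ satisfies $\mathrm{kl}(\hat L_S(Q)\|L_{\mathcal D}(Q))\le\Gamma(Q,\mathscr P(S))$.*

Much of the later numerical work has used splitting, and there is a reason to suspect that splitting is always at least as good. A private mechanism barely notices the removal of a few examples. One should therefore be able to set those examples aside, train on the rest, and test. To our knowledge, it has not been known whether Theorem 1.1 ever improves on the best use of a split sample by more than a constant factor.

We show that it can, and by how much. The table gives the worst case of the best splitting certificate, when $\delta=1/m$ and the private certificate is $O(x)$, where $x=(\ln m)/m$.

| Mechanism that chooses the prior | Best splitting certificate, worst case | Result |
|---|---|---|
| Gibbs sample | $O(x)$ | Theorem 6.1 |
| Any pure private mechanism | $\Theta(x^{3/4})$ | Corollary 5.2 |
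| Any approximately private mechanism | $\Theta(x^{1/2})$ | Theorem 6.2 |

The middle row is our main result, and it comes from a tradeoff. Withholding $k$ examples from an $\epsilon$-private mechanism loses at most $\epsilon k$ nats. A learner can make up for this loss at a cost of about $\epsilon k/m$ in risk, while testing on $k$ examples costs $\ln(1/\delta)/k$ (Theorem 4.2). We construct one problem on which these costs are unavoidable for all $k$ at once (Theorem 5.1). There, every splitting method obeys
$$\text{certificate}\times\Big(\text{risk}+\frac{\ln(1/\delta)}m\Big)\ \gtrsim\ \frac{\epsilon\ln(1/\delta)}{m},$$
even if it chooses the split and the posterior after seeing all the data. To match the private certificate, splitting can need $(2-o(1))m$ examples.

The hard problem is built from secret sharing and is not meant to resemble natural data. Some departure from the standard construction is necessary: we prove that the Gibbs mechanism used by Dziugaite and Roy is always matched, within a factor $16/15$, by a prior trained on one sixteenth of the sample.

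## 2 Other Related Work

The closest comparison of priors is by Dziugaite et al. (2021), who show that a split prior can beat the best distribution-dependent prior for a given posterior. Foong et al. (2021) compare PAC-Bayes and test-set bounds on small samples. Livni and Moran (2020) and Picard-Weibel et al. (2025) establish other limitations of PAC-Bayes bounds. Lampert et al. (2026) extend private priors to DP-SGD. We know of no earlier lower bound for splitting on a problem where a private prior succeeds.

In adaptive data analysis, privacy beats the baseline that divides the sample among many queries (Dwork et al., 2015; Jung et al., 2020). That advantage grows with the number of queries. Our separation concerns a single risk certificate.

We borrow several ideas. Running a private algorithm many times on dummy data is due to Beimel et al. (2013); we replace only the test examples by dummies. Our construction uses Shamir's (1979) scheme, its error correction (McEliece and Sarwate, 1981), and gradual disclosure as in ramp schemes (Blakley and Meadows, 1984). Decatur et al. (1999) hide coded secrets in examples, and Blocki et al. (2024) use secret sharing to separate privacy from sublinear time. Our rare labels follow Ehrenfeucht et al. (1989), and our score is an inverse sensitivity score (Asi and Duchi, 2020). The comparison of two Gibbs distributions in Theorem 6.1 is related to localization (Catoni, 2007; Lever et al., 2013).

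## 3 Preliminaries

A *problem* consists of an example space $Z$, a space of predictors, a loss in $[0,1]$, and a family of distributions on $Z$. Algorithms may depend on the problem, but not on the unknown member $\mathcal D$ of the family. For a distribution $Q$ on predictors, $L_{\mathcal D}(Q)$ is its risk and $\hat L_S(Q)$ its empirical risk on $S$. We write $P[f]=\int f\,\mathrm dP$ and suppress routine measurability conditions. Throughout,
$$m\ge16,\qquad 0<\delta\le 1/10,\qquad\lambda=\ln(1/\delta).$$

Let $\mathrm{kl}(q\|p)$ be the KL divergence between Bernoulli distributions, and put
$$U(q,c)=\max\{p\in[q,1]:\mathrm{kl}(q\|p)\le c\}.$$
Theorem 1.1 bounds the risk of $Q$ by the *private certificate* $B(Q,\mathscr P(S))$, where
$$B(Q,P)=U\big(\hat L_S(Q),\Gamma(Q,P)\big).$$
We write $B^*=\inf_QB(Q,\mathscr P(S))$.

If instead $P$ is independent of a sample $S'$ of size $k\ge8$, then Maurer's (2004) theorem states that, with probability at least $1-\delta$, all $Q$ satisfy
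$$L_{\mathcal D}(Q)\le U\Big(\hat L_{S'}(Q),\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt k/\delta)}k\Big).\tag{3.1}$$
For a single $Q$ independent of $S'$, the Chernoff bound gives the *test-set certificate* $U(\hat L_{S'}(Q),\lambda/k)$ (see Langford, 2005).

**Lemma 3.1.** *The function $U$ is jointly concave and nondecreasing in each argument, and $U(0,c)=1-e^{-c}$. The map $s\mapsto\sqrt{U(q,s^2)}$ is $1$-Lipschitz on $[0,\infty)$. In particular, $\sqrt{U(q,c)}\le\sqrt q+\sqrt c$.*

The proof is in Appendix A.

### 3.1 Differential privacy

A mechanism $\mathscr A$ is $(\epsilon,\gamma)$-private if $\mathbb P\{\mathscr A(S)\in E\}\le e^\epsilon\,\mathbb P\{\mathscr A(S')\in E\}+\gamma$ for all events $E$ and all $S,S'$ differing in one example. It is *$\epsilon$-private*, or *pure*, if $\gamma=0$. We use the following standard facts (Dwork and Roth, 2014).

- Privacy is preserved by post-processing.
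- If $S,S'$ differ in $k$ examples, the defining inequality holds with parameters $(k\epsilon,\,ke^{k\epsilon}\gamma)$.
- Adding Laplace noise of scale $1/\epsilon$ to a statistic of sensitivity one is $\epsilon$-private.
- If each $g(\cdot,\sigma)$ has sensitivity one, then drawing $\sigma$ with probability proportional to $e^{-\epsilon g(S,\sigma)/2}$ is $\epsilon$-private (McSherry and Talwar, 2007).

## 4 Splitting certificates

We want a lower bound that survives changes to the inequality, data-dependent choices of the split, and averaging over splits. Following the formalism of Laviolette and Marchand (2007), we treat the split as part of the hypothesis.

**Definition 4.1.** A *splitting scheme* on $n$ examples consists of a data-independent distribution $\omega$ on proper subsets $J\subsetneq[n]$ and, for each $J$, a possibly randomized rule that computes a prior $P_J$ from $S_J$. Put $\Pi(J,\mathrm dh)=\omega(J)P_J(\mathrm dh)$.

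A *splitting certificate* based on this scheme reads all of $S$. It outputs a number $T$ and a distribution $R$ on pairs $(J,h)$, whose second marginal we call $Q$. With $k(R)=R[\,n-|J|\,]$, we require:

1. $\mathbb P\{L_{\mathcal D}(Q)>T\}\le\delta$ for every $\mathcal D$ in the problem;
2. $T\ge1-\exp\big(-(\mathrm{KL}(R\|\Pi)+\lambda)/k(R)\big)$.

The first condition is validity. The second says that the certificate charges at least the usual complexity term, even when the empirical risk is zero. The definition covers the following methods.

- **Data-free and split priors.** Apply (3.1) to the examples outside $J$. The set $J$ may be selected from the data by a union bound with weights $\omega$.
- **Test sets.** Fix $J$ and take $R=\Pi$. This includes exact binomial tail inversion.
- **Cross-validation** bounds that use the fold size as the sample size (Blum et al., 1999). Take $R=\Pi$, with $\omega$ uniform on the complements of the folds.
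- **Sample compression** (Floyd and Warmuth, 1995). Let $P_J$ be the point mass at the reconstruction from $S_J$.

### 4.1 Test sets can simulate private priors

Our upper bound needs only the simplest of these methods.

**Theorem 4.2** (Simulation). *Let $\mathscr P$ be $\epsilon$-private and let $1\le k\le m/2$ be an integer. There is a learner that reads only the first $m-k$ examples and outputs a posterior $Q^\circ$ with the following property. Let $T$ be its test-set certificate on the last $k$ examples. For every $\mathcal D$, with probability at least $1-3\delta$,*
$$\sqrt{L_{\mathcal D}(Q^\circ)}\le\sqrt{\frac m{m-k}}\left(\sqrt{B^*}+\sqrt{\frac{\epsilon k+\lambda}m}\right),\qquad \sqrt T\le\sqrt{L_{\mathcal D}(Q^\circ)}+2\sqrt{\frac\lambda k}.$$

See Appendix A for the proof. The learner makes about $e^{\epsilon k}/\delta$ calls to $\mathscr P$, so the result is statistical rather than computational.

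Suppose that $30\lambda/m\le\epsilon\le1$, and fix $r$ between $\lambda/m$ and $\sqrt{\epsilon\lambda/m}$. When $B^*\le r$, the choice $k=\lceil rm/\epsilon\rceil$ gives
$$L_{\mathcal D}(Q^\circ)=O(r),\qquad T=O\Big(\frac{\epsilon\lambda}{mr}\Big).\tag{4.1}$$
We next show that every point on this curve is optimal.

## 5 A problem on which privacy beats splitting

**Theorem 5.1** (Separation). *Let $30\lambda/m\le\epsilon\le1$. There is a binary classification problem, under 0–1 loss, with the following properties.*

*(a) There is an $\epsilon$-private mechanism $\mathscr P$, using $\mathrm{poly}(m)$ arithmetic operations, that outputs a Gaussian prior with identity covariance on linear classifiers. For every $\mathcal D$ in the problem, with probability at least $1-\delta$, the posterior $Q=\mathscr P(S)$ has risk and empirical risk at most $m^{-2}$, and*
$$B(Q,\mathscr P(S))\le2\epsilon^2+\frac{3\ln(m/\delta)}m.$$

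*(b) For every splitting certificate on $m$ examples, over any class of classifiers, there is a $\mathcal D$ in the problem such that, with probability at least $1-2\delta$,*
$$T\cdot\Big(L_{\mathcal D}(Q)+\frac\lambda m\Big)\ge\frac{\epsilon\lambda}{1260\,m}\qquad\text{and}\qquad T\ge\frac1{500}\sqrt{\frac{\epsilon\lambda}m}.$$

We have not optimized the constants. For an illustration, take $\delta=1/m$ and $\epsilon^2=x=(\ln m)/m$. The private certificate is $O(x)$. Every splitting certificate is $\Omega(x^{3/4})$, and it is $\Omega(x^{1/2})$ whenever the certified posterior has risk $O(x)$.

Together, the two theorems determine the worst case over the whole range of certificates.

**Corollary 5.2** (The largest gain). *There are absolute constants $c,C>0$ such that the following holds. Let $50\ln(m/\delta)/m\le b\le1/2$, and put*
$$\psi(b)=b+b^{1/4}\sqrt{\lambda/m}.$$

*(a) For every pure private prior there is a test-set certificate such that, under any $\mathcal D$ with $\mathbb P\{B^*\le b\}\ge1-\delta$, we have $\mathbb P\{T\le C\psi(b)\}\ge1-4\delta$. If $b/(\lambda/m)^{2/3}\to\infty$, then $C\psi(b)$ can be replaced by $(1+o(1))b$.*

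*(b) On some problem, a pure private prior has $\mathbb P\{B^*\le b\}\ge1-\delta$ for all $\mathcal D$, while every splitting certificate has $\mathbb P\{T\ge c\,\psi(b)\}\ge1-2\delta$ for some $\mathcal D$.*

Thus Theorem 1.1 can beat splitting by an unbounded factor precisely when $b=o((\lambda/m)^{2/3})$. The separation cannot be removed by collecting a few more examples.

**Corollary 5.3** (Each example counts twice). *Let $m\to\infty$ with $\epsilon\le1$, $\ln m+\epsilon^2m=o(\lambda)$ and $\lambda=o(\epsilon m)$; for instance, $\epsilon=m^{-1/2}$ and $\lambda=\ln^2m$. The private certificate in Theorem 5.1 is then $(1+o(1))\lambda/m$. A splitting certificate that is at most $(1+o(1))\lambda/m$ with probability at least $1/2$, for every $\mathcal D$ in that problem, needs $(2-o(1))m$ examples.*

### 5.1 Layered secret sharing yields the separation

We arrange that withholding $k$ examples hides order $\epsilon k$ bits of the target classifier, at every scale $k\gtrsim\lambda/\epsilon$. Each bit must affect the risk without being likely to appear as a label. We therefore give each bit probability $1/(4m)$.

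**Layers.** For $i\ge1$, put
$$d_i=2^{i-1}\lceil\lambda\rceil,\qquad\rho_i=\lceil6/\epsilon\rceil\,d_i,\qquad t_i=m-3\rho_i.$$
Let $I$ be the largest index with $t_I\ge0$. It exists because $\lceil6/\epsilon\rceil\le7/\epsilon$ and $\lceil\lambda\rceil\le4\lambda/3$, which give
$$3\rho_1\le28\lambda/\epsilon\le m.\tag{5.1}$$
Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{2^{d_I},1+m^2/\delta\}$ elements. Identify each $\{\pm1\}^{d_i}$ with a subset of $\mathbb F$.

**Distributions.** A member of the family is indexed by polynomials $f=(f_1,\dots,f_I)$ over $\mathbb F$, where $\deg f_i\le t_i$ and the *secret* $s_i=f_i(0)$ lies in $\{\pm1\}^{d_i}$. An input is
$$\big(a,\ f_1(a),\dots,f_I(a),\ u\big).$$
The *point* $a$ is uniform on $\mathbb F\setminus\{0\}$, and the values $f_i(a)$ are its *shares*. Independently, the *index* $u$ equals each pair $(i,j)$, for $i\le I$ and $j\le d_i$, with probability $1/(4m)$. In that case the label is $s_{i,j}$. Otherwise $u=0$ and the label is $+1$. This is well defined because $\sum_id_i<2d_I\le m$.

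**The private prior.** Let $S$ be any sample of size $m$, and let $\sigma_i\in\{\pm1\}^{d_i}$. Define
$$e_i(S,\sigma_i)=m-\max_p\#\{a:\text{some example in }S\text{ has point }a\text{ and }i\text{th share }p(a)\},$$
where $p$ ranges over polynomials of degree at most $t_i$ with $p(0)=\sigma_i$. Put
$$g_i(S,\sigma_i)=\min\{e_i(S,\sigma_i),\rho_i\},\qquad g(S,\sigma)=\max_ig_i(S,\sigma_i).$$
Draw $\sigma=(\sigma_1,\dots,\sigma_I)$ with probability proportional to $e^{-\epsilon g(S,\sigma)/2}$. Taking the maximum lets all layers share one privacy budget.

The prior $\mathscr P(S)$ is the Gaussian with mean $2\sqrt{\ln m}\,(1,\sigma)$ and identity covariance. A weight vector $w$ predicts $\operatorname{sign}(w_u)$, which is a linear classifier in the one-hot encoding of $u$.

Theorem 5.1 rests on the following three lemmas.

**Lemma 5.4** (Recovery). *The draw of $\sigma$ is $\epsilon$-private and takes $\mathrm{poly}(m)$ arithmetic operations. Under every distribution in the family, $\sigma=s$ with probability at least $1-\delta$.*

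**Lemma 5.5** (Hiding). *Draw $f$ uniformly, and let $\mathcal D_f$ be its distribution. Let $H$ be any classifier computed, possibly at random, from a fixed number $j<t_i$ of examples from $\mathcal D_f$. Then $\mathbb E\,e^{-3mL_{\mathcal D_f}(H)}\le e^{-d_i/5}$.*

**Lemma 5.6** (The cost of withheld examples). *For every $n$ and every splitting scheme on $n$ examples, there is a $\mathcal D$ in the family such that, with probability at least $1-\delta$, all $R$ satisfy*
$$\frac{\epsilon}{210}\,R[\,m-|J|\,]\le\mathrm{KL}(R\|\Pi)+2\lambda+3mL_{\mathcal D}(Q).$$

Appendix B contains the proofs for this section.

## 6 Other mechanisms

### 6.1 Gibbs priors

Dziugaite and Roy choose a prior $N(W)$, typically Gaussian with mean $W$, by drawing
$$W\sim G_S,\qquad G_S(\mathrm dw)\propto e^{-\tau\tilde L_S(w)}\mu(\mathrm dw).$$
Here $\mu$ is a fixed probability measure, and $\tilde L_S$ is the empirical mean of a surrogate loss with values in an interval of length $\Delta$. They apply Theorem 1.1 with $\epsilon=2\tau\Delta/m$.

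Assume that $16$ divides $m$, and let $J$ be a uniform subset of size $m/16$. Consider the split prior $P_J=\int N(w)\,G_{S_J}(\mathrm dw)$, with the same $\tau$. Let $T_J(Q)$ be the certificate (3.1) for this prior, evaluated on the examples outside $J$.

**Theorem 6.1** (Gibbs priors gain little). *Fix any sample $S$, any posteriors $w\mapsto Q_w$, and numbers $q\in[0,1]$ and $c\ge0$. Suppose that*
$$A=\{w:\hat L_S(Q_w)\le q,\ \Gamma(Q_w,N(w))\le c\}$$
*has $G_S(A)\ge1/2$. Then $\bar Q=\int Q_w\,G_S(\mathrm dw\mid A)$ satisfies*
$$\mathbb E_J\,T_J(\bar Q)\le\tfrac{16}{15}\,U(q,c).$$

Here $U(q,c)$ is the private certificate for empirical risk $q$ and complexity $c$. If the posterior does not depend on $W$, both methods certify the same posterior. The proof uses the fact that the Gibbs score is an average over examples, so that a subsample estimates it without bias. The score in Section 5.1 is not such an average.

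### 6.2 Approximate privacy

In this subsection $m$ is sufficiently large, and
$$\delta=1/m,\qquad\epsilon=2\sqrt{(\ln m)/m},\qquad\gamma=m^{-10}.$$
A result of Rogers et al. (2016), recalled in Appendix C, gives an absolute constant $C_1$ with the following property. For every $(\epsilon,\gamma)$-private prior on $n\in[7m/8,m]$ examples, with probability at least $1-m^{-3}$, all $Q$ satisfy
$$L_{\mathcal D}(Q)\le U\Big(\hat L_S(Q),\frac{\mathrm{KL}(Q\|\mathscr P(S))+C_1\ln m}{n}\Big).\tag{6.1}$$
Let $B^*_\gamma$ be the infimum over $Q$ of the right side when $n=m$.

**Theorem 6.2.** *Put $x=(\ln m)/m$.*

*(a) For every $(\epsilon,\gamma)$-private prior, some test-set certificate satisfies $T=O(B_\gamma^*+\sqrt x)$ with probability at least $1-4/m$, under every $\mathcal D$.*

*(b) On some binary classification problem, an $(\epsilon,\gamma)$-private prior has $B^*_\gamma=O(x)$ with probability at least $1-1/m$ under every $\mathcal D$. On that problem, every splitting certificate has $T=\Omega(\sqrt x)$ with probability at least $1-2/m$ under some $\mathcal D$.*

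The exponent $3/4$ is therefore specific to pure privacy. Both theorems are proved in Appendix C.

## A Proof of Theorem 4.2

**Proof of Lemma 3.1.** Joint convexity of $\mathrm{kl}$ gives concavity of $U$. Monotonicity in $c$ is immediate. Monotonicity in $q$ holds because $\mathrm{kl}(q\|p)$ decreases in $q$ on $[0,p]$. Also $\mathrm{kl}(0\|p)=-\ln(1-p)$, which gives $U(0,c)$.

For $q<p<1$, the bound $\mathrm{kl}(q\|p)\le(p-q)^2/(p(1-p))$ gives
$$\frac{\mathrm d\sqrt{\mathrm{kl}(q\|p)}}{\mathrm d\sqrt p}=\frac{p-q}{\sqrt p\,(1-p)\sqrt{\mathrm{kl}(q\|p)}}\ge1.$$
Hence the inverse map is $1$-Lipschitz. The case $q=1$ is trivial. The last claim follows from $U(q,0)=q$. ∎

**Proof of Theorem 4.2.** Put $n=m-k$ and $K=\lfloor e^{\epsilon k}/\delta\rfloor$. Let $S^\circ$ be $S$ with its last $k$ examples replaced by a fixed element of $Z$. Then $\mathscr P(S^\circ)$ is an $\epsilon$-private function of the first $n$ examples.

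Let $B^\circ(Q,P)$ be the private certificate computed on those $n$ examples with confidence parameter $\delta/K$. Put $v(P)=\min_QB^\circ(Q,P)$. The minimum is attained because sublevel sets of $\mathrm{KL}(\cdot\|P)$ are compact under setwise convergence, under which empirical risk is continuous.

The learner draws $P_1,\dots,P_K$ independently from $\mathscr P(S^\circ)$. It outputs a posterior $Q^\circ$ attaining $\min_lv(P_l)$. By Theorem 1.1 and a union bound, with probability at least $1-\delta$,
$$L_{\mathcal D}(Q^\circ)\le\min_lv(P_l).\tag{A.1}$$

Condition on $S$, and let $P_0$ be one more draw from $\mathscr P(S^\circ)$. Group privacy, followed by exchangeability of $P_0,\dots,P_K$, gives
$$\mathbb P\Big\{v(\mathscr P(S))<\min_{l\ge1}v(P_l)\Big\}\le e^{\epsilon k}\,\mathbb P\Big\{v(P_0)<\min_{l\ge1}v(P_l)\Big\}\le\frac{e^{\epsilon k}}{K+1}\le\delta.\tag{A.2}$$

We now compare $B^\circ$ with $B$. Fix $Q$ and $P$, and write $B=U(q,\Gamma)$ and $B^\circ=U(q^\circ,\Gamma^\circ)$. Since the loss is nonnegative, $q^\circ\le(m/n)q$. Put $y=(\ln K)/m\le(\epsilon k+\lambda)/m$. Using $\Gamma\ge\epsilon^2/2$,
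$$\Gamma^\circ\le\frac mn\Big(\Gamma+y+\epsilon\sqrt{y/2}\Big)\le\frac mn\big(\sqrt\Gamma+\sqrt y\big)^2.$$
Concavity and $U(0,0)=0$, followed by the other parts of Lemma 3.1, give
$$B^\circ\le\frac mn\,U\Big(\frac nmq^\circ,\frac nm\Gamma^\circ\Big)\le\frac mn\,U\big(q,(\sqrt\Gamma+\sqrt y)^2\big)\le\frac mn\big(\sqrt B+\sqrt y\big)^2.\tag{A.3}$$
Take $P=\mathscr P(S)$ and the infimum over $Q$. With (A.1) and (A.2), this proves the first claim outside an event of probability $2\delta$.

Finally, $Q^\circ$ is independent of the last $k$ examples. Let $\hat r$ be its empirical risk on them and $r$ its risk. By the Chernoff bound, with probability at least $1-\delta$, either $\hat r\le r$ or $\mathrm{kl}(\hat r\|r)\le\lambda/k$. Since $\mathrm{kl}(\hat r\|r)\ge(\sqrt{\hat r}-\sqrt r)^2$, we obtain $\sqrt{\hat r}\le\sqrt r+\sqrt{\lambda/k}$. Lemma 3.1 gives $\sqrt T\le\sqrt{\hat r}+\sqrt{\lambda/k}$. ∎

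## B Proofs for Section 5

**Proof of Lemma 5.4.** *Privacy.* Replacing one example changes each count in the definition of $e_i$ by at most one. Maxima and minima preserve this property. Hence $g$ has sensitivity one and the draw is $\epsilon$-private.

*Accuracy.* The $m$ points are distinct except with probability $\binom m2/(|\mathbb F|-1)\le\delta/2$. Suppose they are distinct, so that $g(S,s)=0$. If $\sigma_i\ne s_i$, then every admissible $p$ differs from $f_i$ and so agrees with it on at most $t_i$ points. Thus $e_i(S,\sigma_i)\ge3\rho_i$ and $g(S,\sigma)\ge\rho_i$.

At most $2^{d_1+\dots+d_i}\le4^{d_i}$ strings have $i$ as their highest incorrect layer. Since $\epsilon\rho_i/2\ge3d_i$ and $d_i\ge i\lambda$,
$$\mathbb P\{\sigma\ne s\mid S\}\le\sum_i4^{d_i}e^{-3d_i}\le\sum_{i\ge1}\delta^{1.6\,i}\le\delta/2.$$

*Computation.* Let $S$ be arbitrary, and suppose that $p$ witnesses $e_i(S,\sigma_i)<\rho_i$. Keep one example for each distinct point. More than $m-\rho_i=t_i+2\rho_i$ examples remain, and fewer than $\rho_i$ of them disagree with $p$. This is within the unique decoding radius of the Reed–Solomon code of degree $t_i$. So $p$ is unique, and the Berlekamp–Welch algorithm finds it.

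We can therefore compute a string $\hat s_i$ and the value $g_i(S,\hat s_i)$, such that all other strings have $g_i=\rho_i$. Since $\rho_i$ increases with $i$, the score $g(S,\sigma)$ depends only on the highest layer, if any, in which $\sigma$ differs from $\hat s$. This divides the strings into $I+1$ classes of known sizes and weights. Draw a class, and then a uniform member of it. ∎

**Proof of Lemma 5.5.** Let $a^*$ be a fresh uniform nonzero point. Let $M$ count the $l\le d_i$ for which $H$ misclassifies the input with point $a^*$, shares $f(a^*)$ and index $(i,l)$. Then $L_{\mathcal D_f}(H)\ge\mathbb E_{a^*}M/(4m)$. By Jensen's inequality and $3/4>\ln2$,
$$\mathbb E\,e^{-3mL_{\mathcal D_f}(H)}\le\mathbb E\,2^{-M}.$$

The training points and $a^*$ make up at most $j+1\le t_i$ distinct nonzero points. Given $s_i$, the $t_i$ nonconstant coefficients of $f_i$ are independent and uniform. By interpolation, the values of $f_i$ at these points are independent and uniform, whatever $s_i$ is. The other layers are independent of $f_i$.

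Now condition on the training examples, on $H$, and on $(a^*,f(a^*))$. The predictions counted by $M$ are then fixed. The bits $s_{i,l}$ whose indices do not occur in the training examples remain independent and uniform. There are at least $d_i-V$ of them, where $V\sim\mathrm{Bin}(j,d_i/(4m))$ counts the training examples with index in layer $i$. Each such bit contributes a factor $3/4$ to the conditional mean of $2^{-M}$. Since $j\le m$,
$$\mathbb E\,2^{-M}\le\Big(\frac34\Big)^{d_i}\,\mathbb E\Big(\frac43\Big)^V\le\exp\Big(-d_i\ln\frac43+\frac{d_i}{12}\Big)\le e^{-d_i/5}.\qquad∎$$

**Proof of Lemma 5.6.** Draw $f$ uniformly. Fix $J$, and put $\kappa=m-|J|$. We claim that
$$\mathbb E\,P_J\big[e^{-3mL_{\mathcal D_f}}\big]\le e^{\lambda-\epsilon\kappa/210}.\tag{B.1}$$
If $\kappa\le3\rho_1$, the right side is at least one by (5.1).

Otherwise, let $i\le I$ be the largest index with $3\rho_i<\kappa$. Then $\kappa\le6\rho_i$. For $i<I$ this follows from the choice of $i$, and for $i=I$ from $\kappa\le m<6\rho_I$. Hence $\kappa\le42d_i/\epsilon$. Also $|J|<t_i$, so Lemma 5.5 gives (B.1).

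Averaging over $J\sim\omega$,
$$\mathbb E\,\Pi\big[e^{\phi}\big]\le e^\lambda,\qquad\text{where }\ \phi(J,h)=\frac{\epsilon(m-|J|)}{210}-3mL_{\mathcal D_f}(h).$$
The same bound holds conditionally on some fixed $f$. For that $f$, Markov's inequality gives $\ln\Pi[e^\phi]\le2\lambda$ with probability at least $1-\delta$. The lemma follows from the Donsker–Varadhan inequality $R[\phi]\le\mathrm{KL}(R\|\Pi)+\ln\Pi[e^\phi]$, which holds for all $R$. ∎

**Proof of Theorem 5.1.** (a) Apply Lemma 5.4. When $\sigma=s$, the posterior $Q=\mathscr P(S)$ errs on each example in the support of $\mathcal D$ with probability at most $e^{-2\ln m}=m^{-2}$. Its KL term vanishes. Using $\epsilon\sqrt{y/2}\le\epsilon^2/2+y/4$ and $4\sqrt m\le m$,
$$\Gamma(Q,Q)\le\epsilon^2+\frac{5\ln(m/\delta)}{4m}.$$
Lemma 3.1 gives $B\le2m^{-2}+2\Gamma(Q,Q)$, which implies the stated bound.

(b) Take $\mathcal D$ from Lemma 5.6 with $n=m$. Write $r=L_{\mathcal D}(Q)$ and $\Lambda=\mathrm{KL}(R\|\Pi)+\lambda\ge\lambda$. With probability at least $1-2\delta$, we have both $r\le T$ and
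$$\frac{\epsilon\,k(R)}{210}\le\Lambda+\lambda+3mr\le3\Lambda\Big(1+\frac{mr}\lambda\Big).$$
Thus $\Lambda/k(R)\ge\epsilon/(630(1+mr/\lambda))$. Apply condition 2 of Definition 4.1, and use $1-e^{-y}\ge y/2$ on $[0,1]$. This proves the first inequality.

Since $r\le T$, it follows that $T(T+\lambda/m)\ge\epsilon\lambda/(1260m)$. If $T\ge\lambda/m$, then $T^2\ge\epsilon\lambda/(2520m)$. Otherwise $T\ge\epsilon/2520$, and $\epsilon\ge\sqrt{30\epsilon\lambda/m}$ by hypothesis. Both cases give the second inequality. ∎

**Proof of Corollary 5.2.** (a) We always have $B^*\ge1-e^{-\epsilon^2/2}$. So $B^*\le b\le1/2$ forces $\epsilon\le2\sqrt b$. Take $k=\lceil b^{-1/4}\sqrt{\lambda m}\rceil$. Then
$$\frac km\le2b^{-1/4}\sqrt{\frac\lambda m}\le\frac12,\qquad\frac{\epsilon k+\lambda}m\le5b^{1/4}\sqrt{\frac\lambda m},\qquad\frac\lambda k\le b^{1/4}\sqrt{\frac\lambda m}.$$
Apply Theorem 4.2. If $\lambda/m=o(b^{3/2})$, the first quantity is $o(1)$ and the other two are $o(b)$.

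(b) Theorem 5.1 applies with $\epsilon=\sqrt b/2$. It gives $B^*\le b$ and $T\ge b^{1/4}\sqrt{\lambda/m}/(500\sqrt2)$. Next consider a loss identically equal to $b/4$. A fixed prior, with $\epsilon=0$, has $B^*\le b$, while validity forces $T\ge b/4$ with probability at least $1-\delta$. Use whichever problem gives the larger bound. ∎

**Proof of Corollary 5.3.** The assumptions give $\Gamma(Q,Q)=(1+o(1))\lambda/m\to0$. By Lemma 3.1, the private certificate has the same asymptotic value.

For a splitting certificate on $n$ examples, take $\mathcal D$ from Lemma 5.6. With positive probability, the conclusion of that lemma holds together with $r\le T\le(1+o(1))\lambda/m\le2\lambda/m$. On this event,
$$k(R)=n-m+R[\,m-|J|\,]\le n-m+1680\,\Lambda/\epsilon.$$
Condition 2 gives $k(R)\ge(1-o(1))\Lambda m/\lambda$. Therefore
$$n-m\ge\frac\Lambda\lambda\Big((1-o(1))m-\frac{1680\lambda}\epsilon\Big)\ge(1-o(1))m.\qquad∎$$

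## C Proofs for Section 6

**Proof of Theorem 6.1.** Let $\nu=G_S(\cdot\mid A)$, so that $\mathrm{KL}(\nu\|G_S)\le\ln2$. The chain rule and data processing give
$$\mathrm{KL}(\bar Q\|P_J)\le\mathrm{KL}(\nu\|G_{S_J})+\int\mathrm{KL}(Q_w\|N(w))\,\nu(\mathrm dw).$$
Put $\xi_J=\tilde L_{S_J}-\tilde L_S$. From the Gibbs densities,
$$\mathrm{KL}(\nu\|G_{S_J})=\mathrm{KL}(\nu\|G_S)+\tau\,\nu[\xi_J]+\ln G_S\big[e^{-\tau\xi_J}\big].$$
The middle term has mean zero over $J$, because $\nu$ does not depend on $J$. Hoeffding's (1963, Thm. 4) comparison of sampling with and without replacement, together with his lemma, gives for every $w$
$$\mathbb E_J\,e^{-\tau\xi_J(w)}\le\exp\Big(\frac{\tau^2\Delta^2}{8\,(m/16)}\Big)=e^{\epsilon^2m/2}.$$
By Jensen's inequality, $\mathbb E_J\,\mathrm{KL}(\nu\|G_{S_J})\le\ln2+\epsilon^2m/2$. With $k=15m/16$, the definition of $A$ now gives
$$\mathbb E_J\,\frac{\mathrm{KL}(\bar Q\|P_J)+\ln(2\sqrt k/\delta)}k\le\frac{16}{15}\,c.$$
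The empirical risk of $\bar Q$ outside $J$ has mean $\hat L_S(\bar Q)\le q$. By Lemma 3.1,
$$\mathbb E_J\,T_J(\bar Q)\le U\big(q,\tfrac{16}{15}c\big)\le\tfrac{16}{15}\,U(q,c).\qquad∎$$

**Derivation of (6.1).** Rogers et al. (2016, Thm. 3.1) prove the following. Let $\mathscr A$ be $(\epsilon,\gamma)$-private with $0<\gamma<\epsilon\le1/2$, and let $S,S'\sim\mathcal D^n$ be independent. Then every event $E$ satisfies
$$\mathbb P\{(S,\mathscr A(S))\in E\}\le e^{O(\epsilon^2n+n\sqrt{\gamma/\epsilon})}\,\mathbb P\{(S,\mathscr A(S'))\in E\}+e^{-\epsilon^2n}+O\big(n\sqrt{\gamma/\epsilon}\big).$$
For our parameters, the multiplier is at most $m^{C}$ for an absolute constant $C$, and the additive terms total at most $m^{-3}/2$. Apply this to the failure event of (3.1) with confidence parameter $m^{-C-3}/2$. ∎

**Proof of Theorem 6.2.** (a) Run the learner of Appendix A with $k=\lfloor(\ln m)/\epsilon\rfloor=\Theta(\sqrt{m\ln m})$ and $K=m^2$, using (6.1) as $B^\circ$. Then (A.1) fails with probability at most $1/m$. By group privacy, the probability on the left of (A.2) is at most
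$$\frac{e^{\epsilon k}}{K+1}+ke^{\epsilon k}\gamma\le\frac2m.$$
Inequality (A.3) holds with $y=0$. The test-set step fails with probability at most $1/m$. Outside these events,
$$\sqrt T\le\sqrt{2B_\gamma^*}+2\sqrt{(\ln m)/k}.$$

(b) Use the distributions of Section 5.1 with a single layer, now with
$$d_1=m,\qquad\rho_1=\rho=\lceil22(\ln m)/\epsilon\rceil,\qquad t_1=m-3\rho.$$
The decoding argument in Lemma 5.4 and the proof of Lemma 5.5 apply unchanged.

Choose the string by propose-test-release (Dwork and Lei, 2009). Let $g^*(S)=\min_\sigma g_1(S,\sigma)$, which has sensitivity one. Add Laplace noise of scale $1/\epsilon$. If the result is at most $\rho/2$, output the decoded string $\hat s$. Otherwise output a fixed default string. Form the Gaussian prior as before.

To check privacy, consider two neighboring samples. If either has $g^*\le\rho-2$, then both decode to the same string, and privacy follows from the Laplace mechanism. Otherwise both output the default except with probability at most $\frac12e^{-\epsilon(\rho/2-1)}\le\gamma$. Hence the mechanism is $(\epsilon,\gamma)$-private.

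When the sample points are distinct, $g^*(S)=0$, and the true secret is released except with probability at most $m^{-11}$. As in Theorem 5.1(a), it follows that $B^*_\gamma=O(x)$ with probability at least $1-1/m$.

For the lower bound, every $J$ satisfies
$$\mathbb E\,P_J\big[e^{-3mL_{\mathcal D_f}}\big]\le e^{-(m-|J|-3\rho)/5}.$$
This is trivial if $m-|J|\le3\rho$, and follows from Lemma 5.5 otherwise. Argue as in Lemma 5.6 and use validity. For some $\mathcal D$, with probability at least $1-2/m$,
$$k(R)\le3\rho+5\Lambda+15mT,$$
where $\Lambda=\mathrm{KL}(R\|\Pi)+\ln m\ge\ln m$. If $T>\sqrt x$, there is nothing to prove. Otherwise, since $\rho=O(\sqrt{m\ln m})$,
$$\frac{\Lambda}{k(R)}\ge\frac{\ln m}{3\rho+5\ln m+15\sqrt{m\ln m}}=\Omega(\sqrt x),$$
and condition 2 of Definition 4.1 gives $T=\Omega(\sqrt x)$. ∎
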